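# STRONG CONVERGENCE THEOREMS FOR ANGLE-BOUNDED MONOTONE OPERATORS AND FINITELY MANY LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a bounded linear $\alpha$-inverse strongly monotone operator on a real Hilbert space. Consider the solvable affine variational inequalities with linear part $L$ whose constraints are linear equations and finitely many linear inequalities. We prove that the forward–backward iteration, with steps in a compact subinterval of $(0,2\alpha)$ and no Halpern term, converges strongly for all of them if and only if $L$ is angle-bounded. We also extend the theorems of von Neumann, Halperin and Sakai: quasi-periodic products of projections onto finitely many such constraint sets with a common point converge strongly. In contrast, the Douglas–Rachford iteration can fail to converge strongly for a subspace and a half of a subspace. Finally, under a finite type condition on the operators, we remove the Halpern term from a mean value scheme for monotone operators and a $k$-strictly pseudo-nonspreading mapping, when the averaging parameter exceeds $k$.

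**Keywords:** monotone operators; angle-bounded operators; alternating projections; strictly pseudo-nonspreading mappings; strong convergence.

**2020 AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. We write $P_C$ for the metric projection, $N_C$ for the normal cone operator, and $F(T)$ for the fixed point set of a mapping $T$.

A mapping $T:C\to C$ is *$k$-strictly pseudo-nonspreading* [21], where $k\in[0,1)$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|x-Tx-(y-Ty)\|^2+2\langle x-Tx,y-Ty\rangle\quad\forall\,x,y\in C.\tag{1}$$
The case $k=0$ gives the *nonspreading* mappings, which include the firmly nonexpansive ones. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The resolvent of a maximal monotone operator $B$ is $J^B_\sigma=(I+\sigma B)^{-1}$.

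When $A+B$ has a zero, the forward–backward iteration
$$x_{n+1}=J^B_{\sigma_n}(x_n-\sigma_nAx_n),\qquad 0<a\le\sigma_n\le b<2\alpha,\tag{2}$$
converges weakly to one (see [11]). Iterations of this kind need not converge strongly. This was shown by Genel and Lindenstrauss [13] for Mann's iteration, by Hundal [16] for alternating projections, and by Bùi and Combettes [8] for the Douglas–Rachford method. Recently, Bùi, Luo and Wang [9] gave a Douglas–Rachford example with two normal cones. Bauschke and Tung [4] showed that the Cesàro means in Baillon's theorem [1] need not converge strongly even for a firmly nonexpansive mapping.

The usual remedy is the anchor term of Halpern [15]. Kurokawa and Takahashi [19] combined it with Cesàro means for nonspreading mappings, and Osilike and Isiogugu [21] did so for the class (1). Ezeora added a forward–backward step and stated the following result, in which we normalize the means as in his proof.

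**Theorem 1.1** (Ezeora [12]). *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with $D(B)\subset C$, and let $T:C\to C$ satisfy (1). Assume that $\Omega=F(T)\cap(A+B)^{-1}(0)\neq\emptyset$. Put $T_\beta=\beta I+(1-\beta)T$ with $\beta\in[k,1)$. For $x_1,u\in C$ and $\sigma_n$ as in (2), define*
$$z_n=J^B_{\sigma_n}(x_n-\sigma_nAx_n),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\frac1n\sum_{i=0}^{n-1}T_\beta^iz_n,\tag{3}$$
*where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n\to P_\Omega u$.*

The anchor is a nonsummable perturbation, and it moves even an exact solution. It is therefore natural to ask for which problems it is needed.

It is not needed for linear equations. Cyclic products of projections onto closed subspaces converge strongly, by the theorems of von Neumann [20] and Halperin [14], and so do quasi-periodic products, by Sakai's theorem [22]. The standard nonlinear results assume oddness or a condition close to it [2, 6], or else compactness, interior points or regularity [3].

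Linear inequalities fall outside these results. A half-space is not symmetric, and it need not restore regularity when two subspaces have a nonclosed sum or an operator has a nonclosed range. We know of no earlier result that decides strong convergence even for cyclic projections onto two closed subspaces and finitely many half-spaces.

Motivated by this gap, we study *generalized polyhedra*, that is, intersections of a closed affine subspace with finitely many closed half-spaces. We prove the following.

- Quasi-periodic projections onto finitely many generalized polyhedra with a common point converge strongly (Corollary 3.2).
- For a bounded linear inverse strongly monotone $L$, the iteration (2) converges strongly for all solvable problems with $A=L+v$ and generalized polyhedral constraints exactly when $L$ is angle-bounded (Theorem 3.4).
- The Douglas–Rachford iterates and their Cesàro means can fail to converge strongly for two generalized polyhedra that involve one inequality in total (Theorem 3.5).
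- If $\beta>k$ and $A$, $B$, $I-T$ are of finite type at a solution (Definition 2.2), then (3) converges strongly to a point of $\Omega$ with $\alpha_n=0$ (Theorem 3.6).

The positive results rest on the estimate $\|x_t-x_s\|^2\le\Gamma(\|x_s-p\|^2-\|x_t-p\|^2)$, where $p$ is a solution. For projections onto subspaces, estimates of this form are due to Sakai [22] and, in finite dimension or codimension, to Kirchheim, Kopecká and Müller [17]. Our new tool for handling inequalities is the colouring argument of Lemma 2.4. The counterexamples move the iterate through successive planes, as in [13, 16], but here one linear operator and one fixed inequality produce the whole motion.

## 2. Preliminaries

We begin with two definitions. The terms in the first are taken from [5] and [7].

**Definition 2.1.** A *generalized polyhedron with $m$ inequalities* is a nonempty set
$$K=\{x\in V:\ h_j(x)\ge0,\ 1\le j\le m\},$$
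where $V$ is any closed affine subspace and the $h_j$ are continuous affine functions. A *generalized polyhedral function* $\psi$ equals the maximum of finitely many continuous affine functions $\ell_1,\dots,\ell_l$ on such a set $K$, and equals $+\infty$ elsewhere.

For a bounded linear monotone operator $L$, put $q(u)=\langle Lu,u\rangle$. We call $L$ *angle-bounded* if, for some $\theta\ge0$,
$$|\langle Lu,v\rangle-\langle Lv,u\rangle|\le\theta\,(q(u)+q(v))\quad\forall\,u,v\in H.\tag{4}$$

Every positive self-adjoint operator satisfies (4) with $\theta=0$.

**Definition 2.2.** Let $B$ be an operator, possibly set-valued, and let $(p,p^*)$ belong to its graph. For $\xi=(x,x^*)$ in the graph, put $\varphi(\xi)=\langle x^*-p^*,x-p\rangle$. We say that $B$ is *of type $(m,\gamma)$ at $(p,p^*)$*, where $m\ge0$ and $\gamma>0$, if there are maps $\lambda,y$ from the graph into $\mathbb R^m_+$ such that
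$$|\langle x^*-p^*,z-p\rangle+\lambda(\xi)\cdot y(\zeta)|\le\gamma\,(\varphi(\xi)+\varphi(\zeta))\tag{5}$$
for all $\xi=(x,x^*)$ and $\zeta=(z,z^*)$ in the graph. *Finite type* means type $(m,\gamma)$ for some $m$ and $\gamma$. When no point is named, the condition is required at every point of the graph.

Taking $\zeta=\xi$ shows that $\varphi\ge0$. Both $m$ and $\gamma$ may always be increased.

**Lemma 2.3.**

(i) *If $L$ satisfies (4) and $v\in H$, then $x\mapsto Lx+v$ is of type $(0,(1+\theta)/2)$.*

(ii) *In Definition 2.1, $N_K$ is of type $(m,1)$ and $\partial\psi$ is of type $(l+m,1)$.*

(iii) *If $G$ is a bounded linear operator from $H$ into a Hilbert space $H'$, and $Q\subset H'$ is a generalized polyhedron with $m$ inequalities, then $G^*(I-P_Q)G$ is of type $(m,1)$.*

**Proof.** (i) Since $q(u\pm u')\ge0$, we have $|\langle Lu,u'\rangle+\langle Lu',u\rangle|\le q(u)+q(u')$. Add this to (4).

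(ii) Let $\xi=(x,x^*)$ with $x^*\in\partial\psi(x)$. By the subdifferential formula for a maximum and Farkas' lemma in $V-V$,
$$x^*\in\sum_i\lambda_i\nabla\ell_i-\sum_j\mu_j\nabla h_j+(V-V)^\perp .$$
Here $\lambda_i,\mu_j\ge0$, $\sum\lambda_i=1$, and only indices active at $x$ have nonzero coefficients. Hence, for $z\in K$,
$$D(z,\xi):=\psi(z)-\psi(x)-\langle x^*,z-x\rangle=\sum_i\lambda_i(\psi(z)-\ell_i(z))+\sum_j\mu_jh_j(z).$$
This has the form $\lambda(\xi)\cdot y(\zeta)$. With $\xi_0=(p,p^*)$, we have
$$\langle x^*-p^*,z-p\rangle+D(z,\xi)=D(z,\xi_0)+D(p,\xi).$$
Taking $z=x$ gives $\varphi(\xi)=D(x,\xi_0)+D(p,\xi)$. So the right side lies between $0$ and $\varphi(\zeta)+\varphi(\xi)$. For $N_K$, take $\psi=0$ on $K$; the first sum then vanishes.

(iii) Call the operator $A$. Put $\hat x=P_QGx$ and $x'=Gx-\hat x\in N_Q(\hat x)$. Then
$$\langle Ax-Ap,z-p\rangle=\langle x'-p',\hat z-\hat p\rangle+\langle x'-p',z'-p'\rangle .$$
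Apply (ii) to the first term and bound the modulus of the second by $\|x'-p'\|^2+\|z'-p'\|^2$. $\square$

The next lemma is the main tool. We call $x_s,\dots,x_t\in H$ an *$m$-chain with errors $\varepsilon_s,\dots,\varepsilon_{t-1}$* if
$$\|x_{n+1}-x_n\|^2\le\varepsilon_n,\qquad\big|\|x_{n+1}\|^2-\|x_n\|^2\big|\le\varepsilon_n\qquad(s\le n<t),\tag{6}$$
and there are vectors $\lambda_n,y_r\in\mathbb R^m_+$ with
$$|\langle x_{n+1}-x_n,x_r\rangle-\lambda_n\cdot y_r|\le\varepsilon_n\qquad(s\le n<r\le t).\tag{7}$$
We write $E(u,v)=\sum_{u\le n<v}\varepsilon_n$.

**Lemma 2.4.** *Let $\Gamma_0=3$ and $\Gamma_m=400(18m\Gamma_{m-1})^m$. Every $m$-chain satisfies $\|x_t-x_s\|^2\le\Gamma_mE(s,t)$.*

**Proof.** Put $\Lambda(u,v)=\sum_{u\le n<v}\lambda_n$. We have the identity
$$\langle x_v-x_u,x_r\rangle=\tfrac12\|x_v-x_u\|^2+\tfrac12(\|x_v\|^2-\|x_u\|^2)+\langle x_v-x_u,x_r-x_v\rangle .$$
Summing (6) and (7) therefore gives, for $u<v\le r$,
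$$\Big|\Lambda(u,v)\cdot y_r-\tfrac12\|x_v-x_u\|^2-\langle x_v-x_u,x_r-x_v\rangle\Big|\le\tfrac32E(u,v).\tag{8}$$
For $m=0$, take $u=s$ and $v=r=t$. Now let $m\ge1$ and assume the lemma for $m-1$. Put $d=\|x_t-x_s\|$. We may suppose that $E(s,t)<d^2/100$.

**STEP I: We colour the last part of the chain.** Let $v$ be the least index such that $\|x_r-x_t\|\le d/20$ for all $r\in[v,t]$. Then $v>s$ and $\|x_{v-1}-x_t\|>d/20$. Also $0.95d\le\|x_v-x_s\|\le1.05d$, and $\|x_r-x_v\|\le d/10$ for $r\in[v,t]$. With $\mu=\Lambda(s,v)$, inequality (8) yields
$$d^2/4\le\mu\cdot y_r\le d^2\qquad(v\le r\le t).$$
Give each $r\in[v,t]$ one colour $i\in\{1,\dots,m\}$ for which $\mu_iy_{r,i}\ge d^2/(4m)$. If $r$ and $r'$ both have colour $i$, then $y_{r',i}\le4m\,y_{r,i}$.

**STEP II: We use induction on the number of colours.** Put $\Psi=18m\Gamma_{m-1}$. We claim that if $v-1\le u<w\le t$ and at most $j$ colours occur strictly between $u$ and $w$, then
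$$\|x_w-x_u\|^2\le\Psi^jE(u,w).$$

If no colour occurs, then $w=u+1$ and (6) applies. Otherwise, choose a colour $i$ that occurs. Let $r_1<\dots<r_h$ be all its occurrences strictly between $u$ and $w$. Put $r_0=u$, $r_{h+1}=w$ and $E_l=E(r_l,r_{l+1})$. The claim for $j-1$ gives
$$\|x_{r_{l+1}}-x_{r_l}\|^2\le\Psi^{j-1}E_l\qquad(0\le l\le h).$$
Apply (8) to the triple $(r_l,r_{l+1},r_{l+1})$. All coordinates are nonnegative, so for $0\le l<l'\le h$,
$$\Lambda_i(r_l,r_{l+1})\,y_{r_{l'},i}\le4m\,\Lambda(r_l,r_{l+1})\cdot y_{r_{l+1}}\le8m\Psi^{j-1}E_l .$$
Thus the $i$th coordinate can be absorbed in the error. That is, $x_{r_0},\dots,x_{r_h}$ is an $(m-1)$-chain with errors $9m\Psi^{j-1}E_l$, whose vectors are $\Lambda(r_l,r_{l+1})$ and $y_{r_l}$ with the $i$th coordinate deleted. Consequently,
$$\|x_w-x_u\|^2\le18m\Gamma_{m-1}\Psi^{j-1}E(u,r_h)+2\Psi^{j-1}E_h\le\Psi^jE(u,w).$$

This proves the claim. Taking $u=v-1$, $w=t$ and $j=m$ gives $d^2/400\le\Psi^mE(s,t)$. $\square$

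**Lemma 2.5.** *Suppose that (6) holds and that there are $\lambda_n,y_r\in\mathbb R^m_+$ with*
$$|\langle x_{n+1}-x_n,x_r\rangle-\lambda_n\cdot y_r|\le\varepsilon_n+\varepsilon_r\quad\text{for all }n,r\in[s,t-1].\tag{9}$$
*Then $\|x_t-x_s\|^2\le10\,\Gamma_mE(s,t)$.*

**Proof.** We may assume $s<t$. Let $r_0=s$, and let $r_{l+1}$ be the first $r\in(r_l,t-1]$ with $\varepsilon_r<\varepsilon_{r_l}$. When this process stops at $r_h$, put $r_{h+1}=t$. Write $E_l=E(r_l,r_{l+1})$.

For $r_l\le n<r_{l+1}$ we have $\varepsilon_{r_l}\le\varepsilon_n$, so (9) gives $\langle x_{n+1}-x_n,x_{r_l}\rangle\ge-2\varepsilon_n$. Hence
$$\|x_{r_{l+1}}-x_{r_l}\|^2=\|x_{r_{l+1}}\|^2-\|x_{r_l}\|^2-2\langle x_{r_{l+1}}-x_{r_l},x_{r_l}\rangle\le5E_l .$$
Also $\varepsilon_{r_j}\le\varepsilon_n$ whenever $n<r_j$ and $j\le h$. Summing (9) shows that $x_{r_0},\dots,x_{r_h}$ is an $m$-chain with errors $5E_l$. By Lemma 2.4, $\|x_t-x_s\|^2\le10\Gamma_mE(s,r_h)+10E_h$. $\square$

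Let $0<a\le b<2\alpha$ and $\rho=\sqrt{b/(2\alpha)}<1$. If $\langle u^*,u\rangle\ge\alpha\|u^*\|^2$ and $0<\sigma\le b$, then for every $\Delta\in H$,
$$\|\Delta\|^2-2\sigma\langle u^*,\Delta\rangle+2\sigma\langle u^*,u\rangle\ge(1-\rho)\big(\|\Delta\|^2+2\sigma\langle u^*,u\rangle\big).\tag{10}$$
This follows from $2\sigma\langle u^*,\Delta\rangle\le\rho\|\Delta\|^2+\sigma^2\|u^*\|^2/\rho$.

**Lemma 2.6.** *Let $A$ and $B$ be of type $(m,\gamma)$ at $(0,0)$, where $A$ is single-valued and $\langle Ax,x\rangle\ge\alpha\|Ax\|^2$ on its domain. Call $S=(x,x^+,w,\sigma)$ a* step *if*
$$\sigma\in[a,b],\qquad w\in Bx^+,\qquad x-x^+=\sigma(Ax+w),$$
*and put $d(S)=\|x\|^2-\|x^+\|^2$. There are a constant $c=c(a,b,\alpha,\gamma)$ and vectors $\lambda(S),y(S)\in\mathbb R^{2m}_+$ such that:*

(i) $\|x-x^+\|^2+\|Ax\|^2+\|w\|^2\le c\,d(S)$;

(ii) *for every step $S'=(z,z^+,w',\sigma')$ and every $h\in H$,*
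$$|\langle x^+-x,h\rangle-\lambda(S)\cdot y(S')|\le c\,\big(d(S)+d(S')+\|h-z\|^2\big).$$

**Proof.** With $\Delta=x-x^+$,
$$d(S)=\|\Delta\|^2-2\sigma\langle Ax,\Delta\rangle+2\sigma\langle Ax,x\rangle+2\sigma\langle w,x^+\rangle .$$
By (10), each of the nonnegative numbers $\|\Delta\|^2$, $\langle Ax,x\rangle$ and $\langle w,x^+\rangle$ is at most a constant times $d(S)$. Since $w=\Delta/\sigma-Ax$, (i) follows.

For (ii), write
$$\langle x^+-x,h\rangle=-\sigma\langle Ax,z\rangle-\sigma\langle w,z^+\rangle-\sigma\langle Ax,h-z\rangle-\sigma\langle w,h-z^+\rangle .$$
Apply (5) to the first two terms, with
$$\lambda(S)=\sigma\big(\lambda^A(x,Ax),\lambda^B(x^+,w)\big),\qquad y(S')=\big(y^A(z,Az),y^B(z^+,w')\big).$$
The last two terms are bounded by (i) and the Cauchy–Schwarz inequality. $\square$

The remaining two lemmas serve the counterexamples.

**Lemma 2.7.** *Let $L$ be bounded, linear and $\alpha$-inverse strongly monotone, but not angle-bounded. Let $W$ be a closed subspace of finite codimension and let $\eta>0$. Then there are orthonormal $e,f\in W$ and $\omega\in(0,\eta/\alpha]$ with*
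$$\langle Le,f\rangle=-\omega,\qquad\langle Lf,e\rangle=\omega,\qquad q(e),\,q(f)\in(0,\eta\omega].$$

**Proof. STEP I: $L$ is not angle-bounded on any subspace $W$ of finite codimension.** Put $[u,v]=\langle Lu,v\rangle-\langle Lv,u\rangle$ and consider the seminorm $|u|=\sqrt{q(u)}$. We have $\|Lu\|\le\alpha^{-1/2}|u|$ and $|v|\le\alpha^{-1/2}\|v\|$, so
$$|[u,v]|\le2\|Lu\|\|v\|+2|u||v|\le4\alpha^{-1/2}|u|\,\|v\|.$$

Suppose that (4) holds on $W$. By homogeneity, $|[u,v]|\le2\theta|u||v|$ on $W$. The last display extends this, one variable at a time, to the closure $W_1$ of $W$ in $(H,|\cdot|)$.

Let $\Pi$ be the projection along $W_1$ onto a finite-dimensional complement. On that complement, the $|\cdot|$-distance to $W_1$ is a norm. Hence $\|\Pi u\|$, and therefore $|u-\Pi u|$, are at most a constant times $|u|$. Each term of
$$[u,v]=[u-\Pi u,v-\Pi v]+[u-\Pi u,\Pi v]+[\Pi u,v]$$
is now bounded by a constant times $|u||v|$. So $L$ is angle-bounded on $H$, a contradiction.

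**STEP II: We choose the plane.** Take $u,v\in W$ violating (4) with $\theta=2/\eta$. They are linearly independent. Choose an orthonormal basis $e,e'$ of their span that diagonalizes $q$, with
$$q(e)\le q(e'),\qquad\langle Le',e\rangle=-\langle Le,e'\rangle=\omega_0>0.$$
Then $q(e)\ge\alpha\omega_0^2>0$. If $D$ is the modulus of the determinant of $u,v$ in this basis, then $|[u,v]|=2\omega_0D$ and $q(u)+q(v)\ge2D\sqrt{q(e)q(e')}$. Thus $\omega_0>\theta\sqrt{q(e)q(e')}$.

Let $W'$ consist of the vectors in $W$ orthogonal to $e,e'$ and to their images under $L$ and $L^*$. A positive lower bound for $q$ on the unit sphere of $W'$ would contradict Step I. So there is a unit vector $w\in W'$ with $q(w)\le q(e)$. Put
$$t=\sqrt{q(e)/q(e')},\qquad f=te'+\sqrt{1-t^2}\,w,\qquad\omega=t\omega_0 .$$
The two required identities hold, $q(e)\le q(f)\le2q(e)$, and $\omega>\theta q(e)$. Finally, $\alpha\omega^2\le\alpha\|Le\|^2\le q(e)\le\eta\omega$. $\square$

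Given an orthonormal sequence $e_1,f_1,e_2,f_2,\dots$, we use the following notation.

- $X_j$ is the closed span of $\{e_i,f_i:i\ge j\}$, and $X=X_1$.
- $Q_j$ is the orthogonal projection onto the span of $\{e_i,f_i:i<j\}$.
- $\Theta_j$ is the linear operator with $\Theta_je_j=f_j$ and $\Theta_jf_j=-e_j$ that vanishes on $\{e_j,f_j\}^\perp$.
- $s_j=2^{-j}/100$, $c_j=\sqrt{1-s_j^2}$ and $\chi_j=s_1\cdots s_{j-1}$, with $\chi_1=1$.

Put
$$g=\sum_{j\ge1}\chi_jc_je_j,\qquad K_0=\{x\in X:\langle g,x\rangle\ge0\}.$$
Since $\chi_j^2c_j^2=\chi_j^2-\chi_{j+1}^2$, the vectors $g_j=(g-Q_jg)/\chi_j$ have norm one. They satisfy $g_j=c_je_j+s_jg_{j+1}$.

**Lemma 2.8.** *Fix $0<a\le b$. There are positive functions $\delta_j=\delta_j(\kappa_j,\omega_1,\dots,\omega_{j-1})$, independent of the orthonormal sequence, with the following property.*

*Let $\kappa_j>0$, $0<\omega_j\le\delta_j$ and $\sigma_n\in[a,b]$. Let $x_n\in K_0$, with $x_0=e_1$ and $\|x_n\|\le1$. Suppose that for all $n$, all $j$ and all unit vectors $z\in K_0\cap X_j$,*
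$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\sigma_n\omega_j\big(2\langle\Theta_jz,x_{n+1}-z\rangle+\delta_j\big)-\kappa_j\|Q_jx_{n+1}\|^2.\tag{11}$$
*Then $\|x_{n_j}-e_j\|\le1/25$ for some $n_1<n_2<\cdots$. Moreover, neither $\{x_n\}$ nor its Cesàro means have a strongly convergent subsequence.*

**Proof. STEP I: We define a reference curve.** Fix $j$. The unit vector $e_j'=-s_je_j+c_jg_{j+1}$ is orthogonal to $g_j$ and $f_j$, and
$$\|e_j'-e_{j+1}\|^2=2-2c_jc_{j+1}\le2s_j^2 .$$
Put $\tau_j=\frac\pi2(1+1/s_j)$. Define $z:[0,\tau_j]\to K_0\cap X_j$ by the two arcs
$$z(t)=\cos t\,e_j+\sin t\,f_j,\qquad z\big(\tfrac\pi2+t/s_j\big)=\cos t\,f_j+\sin t\,e_j'\qquad(0\le t\le\tfrac\pi2).$$
Let $\mu=0$ on the first arc and $\mu=c_j\cos t$ on the second. Since $e_j+s_je_j'=c_jg_j$, the right derivative satisfies
$$z'=\Theta_jz+\mu g_j,\qquad0\le\mu\le1,\qquad\mu\langle g_j,z\rangle=0 .$$
On each arc, $\|z\|=1$, $\|z'\|\le1$ and $\|z''\|\le1$.

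**STEP II: The sequence follows the curve.** Put $n_1=0$. Given $n_j$, let $t_n=\omega_j\sum_{n_j\le i<n}\sigma_i$, and let $n_{j+1}$ be the largest $n$ with $t_n\le\tau_j$.

For $n_j\le n<n_{j+1}$, put $h=\sigma_n\omega_j$ and $u=x_{n+1}-z(t_n)$, so that $\|u\|\le2$. Write $z(t_{n+1})-z(t_n)=hz'(t_n)+R_n$. Then $\|R_n\|\le h^2$, except in at most one step, which crosses $\pi/2$ and has $\|R_n\|\le2h$. Since $\langle g,x_{n+1}\rangle\ge0$,
$$\mu\langle g_j,u\rangle=\mu\langle g_j,x_{n+1}\rangle\ge-\|Q_jx_{n+1}\|/\chi_j .$$
Expand $\|x_{n+1}-z(t_{n+1})\|^2$ and use (11) with $z=z(t_n)$. The terms containing $\Theta_j$ cancel, and we obtain
$$\begin{aligned}\|x_{n+1}-z(t_{n+1})\|^2-\|x_n-z(t_n)\|^2&\le h\delta_j+4\|R_n\|+h^2+\frac{2h}{\chi_j}\|Q_jx_{n+1}\|-\kappa_j\|Q_jx_{n+1}\|^2\\&\le h\delta_j+4\|R_n\|+h^2+\frac{h^2}{\kappa_j\chi_j^2}.\end{aligned}$$
Each $h$ is at most $b\delta_j$, and their sum is at most $\tau_j$. So the sum of the last expressions is at most
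$$\delta_j\Big(\tau_j+8b+b\tau_j\big(5+\kappa_j^{-1}\chi_j^{-2}\big)\Big).\tag{12}$$
Choose $\delta_j$ so small that (12) is at most $s_j^2$ and
$$\frac{\tau_j}{b\delta_j}\ge2+10\sum_{i<j}\frac{\tau_i}{a\omega_i}.$$
The first condition gives $b\omega_j\le s_j$. The second gives $n_{j+1}>10n_j$, because $n_j\le\sum_{i<j}\tau_i/(a\omega_i)$.

Put $d_j=\|x_{n_j}-e_j\|$. Then $\|x_n-z(t_n)\|\le d_j+s_j$ for $n_j\le n\le n_{j+1}$. Since $\tau_j-t_{n_{j+1}}\le s_j$, it follows that $d_{j+1}\le d_j+4s_j$. As $d_1=0$, we get $d_j+4s_j\le1/25$. Therefore each $x_n$ with $n_j\le n\le n_{j+1}$ lies within $1/25$ of a point
$$\cos t\,e_j+\sin t\,f_j\quad\text{or}\quad\cos t\,f_j+\sin t\,e_{j+1},\qquad0\le t\le\pi/2.$$

**STEP III: There is no convergent subsequence.** Let $j\ge2$ and $n_j\le n<n_{j+1}$, and put $u_j=e_{j-1}+f_{j-1}+e_j+f_j+e_{j+1}$. By Step II,
$$\langle x_i,u_j\rangle\ge1-\sqrt5/25>0.9\qquad(n_{j-1}\le i\le n).$$
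The earlier indices are at most one tenth of $\{0,\dots,n\}$, and they satisfy $\langle x_i,u_j\rangle\ge-\sqrt5$. Hence both $x_n$ and $\frac1{n+1}\sum_{i\le n}x_i$ have inner product greater than $1/2$ with $u_j$. Since $u_j$ tends weakly to $0$, the conclusion follows. $\square$

## 3. Main results

A sequence $j(n)\in\{1,\dots,N\}$ is *$M$-quasi-periodic* if every index occurs among any $M$ consecutive terms.

**Theorem 3.1.** *For $1\le j\le N$, let $A_j:C\to H$ be $\alpha$-inverse strongly monotone and let $B_j$ be maximal monotone with $D(B_j)\subset C$. Let $p\in\Omega=\bigcap_j(A_j+B_j)^{-1}(0)$. Suppose that $A_j$ and $B_j$ are of type $(m,\gamma)$ at $(p,A_jp)$ and $(p,-A_jp)$, respectively. For $x_0\in C$ and an $M$-quasi-periodic sequence $j(n)$, define*
$$x_{n+1}=J^{B_{j(n)}}_{\sigma_n}\big(x_n-\sigma_nA_{j(n)}x_n\big),\qquad0<a\le\sigma_n\le b<2\alpha.\tag{13}$$
*Then $\{x_n\}$ converges strongly to a point of $\Omega$. Moreover,*
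$$\|x_t-x_s\|^2\le\Gamma\big(\|x_s-p\|^2-\|x_t-p\|^2\big)\qquad(s\le t),\tag{14}$$
*where $\Gamma$ depends only on $m,\gamma,M,a,b,\alpha$.*

**Proof.** Replace $A_j$ by $A_j(\cdot+p)-A_jp$ and $B_j$ by $B_j(\cdot+p)+A_jp$. This only translates the iterates, so we may assume that $p=0$ and $A_j0=0\in B_j0$. Each iteration is then a step $S_n=(x_n,x_{n+1},w_n,\sigma_n)$ in the sense of Lemma 2.6. Below, $c$ denotes constants depending only on the listed parameters. Note that $N\le M$.

**STEP I: We prove (14).** Divide the steps from $s$ onwards into blocks of length $M$. Put $\tilde x_l=x_{s+lM}$ and $D_l=\|\tilde x_l\|^2-\|\tilde x_{l+1}\|^2$. By Lemma 2.6(i),
$$\|x_n-\tilde x_l\|^2\le cD_l\qquad(s+lM\le n\le s+(l+1)M).$$

In the $r$th block, choose one step $S_{r,j}$ with index $j$ for each $j$, and put
$$y_r=\big(y(S_{r,1}),\dots,y(S_{r,N})\big)\in\mathbb R_+^{2mN}.$$
Let the $j$th component of $\lambda_l\in(\mathbb R^{2m}_+)^N$ be the sum of $\lambda(S_n)$ over the steps of the $l$th block that have index $j$.

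Apply Lemma 2.6(ii) to $S_n$, $S_{r,j(n)}$ and $h=\tilde x_r$, and sum over the $l$th block. For all $l$ and $r$, this gives
$$|\langle\tilde x_{l+1}-\tilde x_l,\tilde x_r\rangle-\lambda_l\cdot y_r|\le c(D_l+D_r).$$
Lemma 2.5, with errors $cD_l$, proves (14) when $M$ divides $t-s$. In general fewer than $M$ steps remain, and Lemma 2.6(i) covers them.

**STEP II: We identify the limit.** The sequence $\|x_n\|$ is nonincreasing, so (14) shows that $\{x_n\}$ is Cauchy. Let $x^*\in C$ be its limit. Fix $j$ and consider the infinitely many $n$ with $j(n)=j$. Along them, Lemma 2.6(i) gives $A_jx_n\to0$ and $w_n\to0$. Since $A_j$ is continuous and $B_j$ has a closed graph, $A_jx^*=0\in B_jx^*$. Thus $x^*\in\Omega$. $\square$

Taking $A_j=0$ and $B_j=N_{K_j}$, and using Lemma 2.3(ii), we obtain the following extension of the theorems of von Neumann, Halperin and Sakai.

**Corollary 3.2.** *Let $K_1,\dots,K_N$ be generalized polyhedra with a common point, each with at most $m$ inequalities. Let $j(n)$ be $M$-quasi-periodic. For every $x_0\in H$, the sequence $x_{n+1}=P_{K_{j(n)}}x_n$ converges strongly to a point of $\bigcap_jK_j$. Inequality (14) holds for every $p\in\bigcap_jK_j$, with $\Gamma$ depending only on $m$ and $M$.*

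The operator $G^*(I-P_Q)G$ is the gradient of $\frac12\operatorname{dist}(Gx,Q)^2$ and is $\|G\|^{-2}$-inverse strongly monotone. So Lemma 2.3(iii) gives the next result. It covers Byrne's CQ method [10] and, when $Q$ is a point, the projected Landweber method.

**Corollary 3.3.** *Let $G:H\to H'$ be a nonzero bounded linear operator between Hilbert spaces. Let $K\subset H$ and $Q\subset H'$ be generalized polyhedra, and suppose that $\operatorname{dist}(Gx,Q)$ attains its minimum on $K$. If $0<a\le\sigma_n\le b<2/\|G\|^2$, then for every $x_0\in H$ the sequence*
$$x_{n+1}=P_K\big(x_n-\sigma_nG^*(I-P_Q)Gx_n\big)$$
*converges strongly to a minimizer.*

For linear operators the hypothesis of angle-boundedness is exact.

**Theorem 3.4.** *Let $L:H\to H$ be bounded, linear and $\alpha$-inverse strongly monotone, and let $0<a\le b<2\alpha$. The following are equivalent.*

(i) *$L$ is angle-bounded.*

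(ii) *Whenever $Ax=Lx+v$, $B=\partial\psi$ with $\psi$ generalized polyhedral, and $(A+B)^{-1}(0)\ne\emptyset$, every sequence (2) converges strongly to a zero of $A+B$.*

(iii) *Whenever $X$ is a closed linear subspace, $g\in X$ and $K=\{x\in X:\langle g,x\rangle\ge0\}$, every sequence $x_{n+1}=P_K(x_n-\sigma_nLx_n)$ with $\sigma_n\in[a,b]$ converges strongly.*

*If (i) fails, one can choose $K$ as in (iii) and $x_0\in K$ so that, for every choice of $\sigma_n\in[a,b]$, neither $\{x_n\}$ nor its Cesàro means have a strongly convergent subsequence.*

**Proof.** Theorem 3.1 and Lemma 2.3 show that (i) implies (ii). Since $0$ is a zero of $L+N_K$, (ii) implies (iii). It remains to prove the last assertion.

**STEP I: We derive a comparison inequality.** Let $K$ be closed and convex, let $z\in K$, and put $\Delta=x_n-x_{n+1}$. The characterization of $P_K$ gives $\langle\Delta,x_{n+1}-z\rangle\ge\sigma_n\langle Lx_n,x_{n+1}-z\rangle$. By (10) with $u=x_n-z$ and $u^*=Lu$,
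$$\|x_n-z\|^2-\|x_{n+1}-z\|^2\ge2\sigma_n\langle Lz,x_{n+1}-z\rangle+(1-\rho)\big(\|\Delta\|^2+2a\,q(x_n-z)\big).$$
Also $q(x_{n+1}-z)\le2q(x_n-z)+2\|\Delta\|^2/\alpha$. With $\nu=(1-\rho)\min\{a,\alpha/2\}$, we get
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\sigma_n\langle Lz,x_{n+1}-z\rangle-\nu\,q(x_{n+1}-z).\tag{15}$$

**STEP II: We choose the planes.** Suppose that $e_i,f_i,\omega_i$ have been chosen for $i<j$. Put $\kappa_1=1$, and for $j\ge2$ put
$$\kappa_j=\nu\min_{i<j}\min\{q(e_i),q(f_i)\}.$$
This determines $\delta_j$ in Lemma 2.8. Let $W$ be the orthogonal complement of the vectors $e_i,f_i$ $(i<j)$ and their images under $L$ and $L^*$. Apply Lemma 2.7 to $W$, with $\eta\le\min\{1,\delta_j/4\}$ so small that the resulting $e_j,f_j,\omega_j$ satisfy
$$\omega_j\le\delta_j,\qquad2\omega_j\le\omega_i\delta_i/4\quad(i<j).$$

The compression $L_X=P_XL|_X$ is block diagonal. Its $j$th block is $-\omega_j\Theta_j+\operatorname{diag}(q(e_j),q(f_j))$, which has norm at most $2\omega_j$. Hence
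$$\|L_Xz+\omega_j\Theta_jz\|\le\tfrac14\omega_j\delta_j\|z\|\quad(z\in X_j),\qquad\nu\,q(u)\ge\kappa_j\|Q_ju\|^2\quad(u\in X).$$

**STEP III: We apply Lemma 2.8.** Take $K=K_0$ and $x_0=e_1$. Inequality (15) with $z=0$ gives $\|x_n\|\le1$. For a unit vector $z\in K_0\cap X_j$ we have $\|x_{n+1}-z\|\le2$ and $Q_jz=0$. So (15) and Step II give (11), and Lemma 2.8 completes the proof. $\square$

The analogue of Corollary 3.2 for the Douglas–Rachford method is false.

**Theorem 3.5.** *In $H=\ell^2$ there are closed linear subspaces $U,V$ and a vector $g'\in V$ with the following property. Put*
$$K=\{x\in V:\langle g',x\rangle\ge0\},\qquad T=\tfrac12\big(I+(2P_U-I)(2P_K-I)\big).$$
*For some $x_0$, neither $\{T^nx_0\}$ nor its Cesàro means have a strongly convergent subsequence, and $\{P_KT^nx_0\}$ does not converge strongly. The mapping $T$ is firmly nonexpansive, fixes $0$, and agrees with a linear operator on each side of a hyperplane.*

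**Proof. STEP I: We construct $T$.** Let $e_1,f_1,e_2,f_2,\dots$ be an orthonormal basis, and use Lemma 2.8 with $a=b=1$. Put $\kappa_1=1$ and $\kappa_j=(\chi_j\omega_{j-1})^2/8$ for $j\ge2$. Choose $\omega_j>0$ successively so that $5\omega_j\le\min\{1,\delta_j\}$ and $\omega_{j+1}\le\omega_j^2$.

The operator $Z=\sum_j\omega_j\Theta_j$ is skew-adjoint. Define
$$R=(I-Z)^{-1},\qquad g'=R^*g,\qquad\lambda(x)=\frac{\max\{0,-\langle g',x\rangle\}}{\|g'\|^2},\qquad Tx=R(x+\lambda(x)g).$$
Since $\langle g,Rg\rangle=\langle g',(I+Z)g'\rangle=\|g'\|^2$, we have $\langle g,Tx\rangle=\max\{0,\langle g',x\rangle\}$. Therefore
$$Tx\in K_0,\qquad\lambda(x)\langle g,Tx\rangle=0,\qquad Tx-x=ZTx+\lambda(x)g.\tag{16}$$

**STEP II: We verify (11).** Let $x_n=T^ne_1$ and $\Delta_n=\|x_{n+1}-x_n\|$. For $z\in K_0$, (16) and skew-adjointness give
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\langle Zz,x_{n+1}-z\rangle-\Delta_n^2 .$$
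In particular, $\|x_n\|\le1$.

For $j\ge2$, project the last identity of (16) onto $X_j$ and onto $X_j^\perp$. This yields
$$\chi_j\lambda(x_n)\le\Delta_n+\omega_j,\qquad\omega_{j-1}\|Q_jx_{n+1}\|\le\Delta_n+\lambda(x_n).$$
Hence $\kappa_j\|Q_jx_{n+1}\|^2\le\Delta_n^2+\omega_j^2$, which also holds for $j=1$. For a unit vector $z\in X_j$, we have $\|Zz-\omega_j\Theta_jz\|\le\omega_{j+1}\le\omega_j^2$. Since $5\omega_j^2\le\omega_j\delta_j$, (11) follows. Lemma 2.8 now gives the assertions about the iterates and their means.

**STEP III: We identify $T$ as a Douglas–Rachford operator.** The operator $O=2R-I=(I+Z)(I-Z)^{-1}$ is a rotation in each plane $\operatorname{span}\{e_j,f_j\}$, and $Og'=Rg$. Thus
$$(2T-I)x=O(x+2\lambda(x)g').$$

Let $V$ be the closed span of the vectors $v_j=R^*e_j=(e_j-\omega_jf_j)/(1+\omega_j^2)$. Then $g'\in V$ and $P_Kx=P_Vx+\lambda(x)g'$, so
$$(2P_K-I)x=(2P_V-I)(x+2\lambda(x)g').$$
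In each plane, $O(2P_V-I)$ is a reflection in a line. Hence it equals $2P_U-I$ for a closed subspace $U$, and $2T-I=(2P_U-I)(2P_K-I)$. In particular, $T$ is firmly nonexpansive. Its two linear pieces are visible in Step I.

Finally, $v_j\in K$ and $\|v_j-e_j\|\le\omega_j$. So $\|P_Kx_{n_j}-e_j\|\le1/25+2\omega_j$, and $\{P_Kx_n\}$ is not Cauchy. $\square$

We now return to the scheme (3).

**Theorem 3.6.** *Let $A$, $B$, $T$, $\Omega$ and $\sigma_n$ be as in Theorem 1.1, and let $\beta\in(k,1)$. Suppose that, for some $p\in\Omega$, the operators $A$, $B$ and $I-T$ are of finite type at $(p,Ap)$, $(p,-Ap)$ and $(p,0)$, respectively. Then, for every $x_1\in C$, the sequence (3) with $\alpha_n=0$ converges strongly to a point of $\Omega$.*

**Proof.** As in Theorem 3.1, assume that $p=0$ and $A0=0\in B0$. Below, $c$ denotes constants independent of all indices.

**STEP I: We estimate the inner iteration.** Taking $y=0$ in (1) gives
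$$\langle x-Tx,x\rangle\ge\tfrac{1-k}2\|x-Tx\|^2.$$
Since $1-\beta<1-k$, an application of $T_\beta$ is a step in the sense of Lemma 2.6 for the pair $(I-T,0)$, with $\sigma=1-\beta$. The proof of (14) used only Lemmas 2.5 and 2.6. So the points $v_{n,i}=T^i_\beta z_n$ satisfy
$$\|v_{n,i}-z_n\|^2\le c\,(\|z_n\|^2-\|v_{n,i}\|^2).\tag{17}$$

Put
$$D_n=\|x_n\|^2-\|x_{n+1}\|^2,\qquad d_{n,i}=\|v_{n,i}\|^2-\|v_{n,i+1}\|^2,\qquad\theta_{n,i}=\frac{n-1-i}{n}.$$
Then $x_{n+1}-z_n=\sum_{i<n}\theta_{n,i}(v_{n,i+1}-v_{n,i})$. By convexity,
$$D_n\ge\big(\|x_n\|^2-\|z_n\|^2\big)+\sum_{i<n}\theta_{n,i}d_{n,i}.\tag{18}$$
All terms on the right are nonnegative, and $\sum D_n<\infty$. Averaging (17) and using Lemma 2.6(i), we get
$$\|x_n-z_n\|^2+\|x_{n+1}-z_n\|^2\le cD_n.$$

Let $n\ge2$. There are at least $n/3$ indices $i\le n/2-1$, and they have $\theta_{n,i}\ge1/2$. By (18), their $d_{n,i}$ sum to at most $2D_n$. Choose one with $d_{n,i}\le6D_n/n$, and put $v_n=v_{n,i}$. By (17), $\|v_n-x_n\|^2\le cD_n$.

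**STEP II: We estimate the outer iteration.** For $n,r\ge2$,
$$\langle x_{n+1}-x_n,x_r\rangle=\langle z_n-x_n,x_r\rangle+\langle x_{n+1}-z_n,x_r-v_r\rangle+\sum_{i<n}\theta_{n,i}\langle v_{n,i+1}-v_{n,i},v_r\rangle .$$
Apply Lemma 2.6(ii) to the first term, with $S'$ the step from $x_r$ to $z_r$. The second term has modulus at most $c(D_n+D_r)$. Apply Lemma 2.6(ii) to each term of the sum, with $S'$ the step from $v_r$ to $T_\beta v_r$.

We obtain a fixed $m$, vectors $\lambda_n,y_r\in\mathbb R^m_+$, and errors $\varepsilon_n=cD_n$ satisfying (6), such that
$$|\langle x_{n+1}-x_n,x_r\rangle-\lambda_n\cdot y_r|\le\varepsilon_n+(1+n/r)\,\varepsilon_r.\tag{19}$$

**STEP III: We prove convergence.** For $j\ge1$, put $E_j=E(2^j,2^{j+1})$. By (19) and Lemma 2.5 with errors $3\varepsilon_n$,
$$\|x_t-x_s\|^2\le30\,\Gamma_mE_j\qquad(2^j\le s\le t\le2^{j+1}).\tag{20}$$
Choose $r_j\in[2^j,2^{j+1})$ with $\varepsilon_{r_j}\le2^{-j}E_j$. Sum (19) over $r_j\le n<r_{j+1}$, with $r=r_i$ and $i>j$. Together with (20), this shows that every finite segment of $\{x_{r_j}\}$ is an $m$-chain with errors
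$$60\,\Gamma_m(E_j+E_{j+1})+8\sum_{i>j}2^{j-i}E_i .$$
These errors are summable in $j$. So $\{x_{r_j}\}$ is Cauchy by Lemma 2.4, and (20) shows that $x_n\to x^*$ for some $x^*\in C$.

As in Theorem 3.1, $x^*\in(A+B)^{-1}(0)$. Also $v_n\to x^*$, and $v_n-Tv_n\to0$ by Lemma 2.6(i). Put $x=v_n$ and $y=x^*$ in (1) and let $n\to\infty$. We obtain $\|x^*-Tx^*\|^2\le k\|x^*-Tx^*\|^2$, so $x^*\in F(T)$. $\square$

**Remark 3.7.** In Corollary 3.2 the number of inequalities must be finite, because Hundal's cone [16] is a countable intersection of half-spaces. Quasi-periodicity cannot be dropped even for three subspaces, by the example of Kopecká and Müller [18], which builds on work of Paszkiewicz.

The negative case of Theorem 3.4 does occur. The direct sum of the matrices $\left(\begin{smallmatrix}1&-j\\ j&1\end{smallmatrix}\right)^{-1}$, $j\ge1$, is $1$-inverse strongly monotone and is not angle-bounded. Passing to $X$ and $L_X$ gives a counterexample in which the constraint set is a single half-space.

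**Remark 3.8.** Theorem 3.6 applies to mappings that are not nonexpansive. Let $K\neq H$ be a generalized polyhedron, let $2<t<4$, and put $T=I-t(I-P_K)$. Then $I-T$ is of finite type by Lemma 2.3(iii). Condition (1) holds with $k=\frac32-\frac2t$, because $I-P_K$ is firmly nonexpansive and $4\langle u,v\rangle\ge-\|u-v\|^2$.

Unlike Theorem 1.1, Theorem 3.6 does not cover $\beta=k$, and it does not identify the limit as the projection of a prescribed point. Theorem 3.5 shows that the weak mean convergence theorems of [1, 19, 21] cannot be made strong even for firmly nonexpansive mappings with two linear pieces.
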